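# On the testability of the general functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general functional linear model of Berrendero, Cholaquidis and Cuevas, the slope ranges over the whole reproducing kernel Hilbert space $H_K$ of the covariance $K$ of the regressor. We determine how much of this generality is compatible with checking that the regression function is linear. We take $K$ to be known, of infinite rank, and the covariance of a Gaussian process with continuous trajectories. The law of the regressor is otherwise unknown. For a Borel set $A\subset H_K$, linearity with slope in $A$ can be tested consistently against all nonlinear regressions if and only if $A$ is contained in a countable union of compact sets. Hence the $L^2$ model and the models with finitely many impact points are testable, and the general model is not. The impossibility is pointwise, and it holds with sub-Gaussian regressors and independent normal errors. We also show that, for a generic regressor with covariance $K$, every centred square integrable regression function is linear. Finally, under fourth moment bounds, we find the minimax rate for detecting one simple departure from linearity.

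## 1 Introduction

In multivariate regression, a nonlinear regression function is detected sooner or later as the sample grows. When the regressor is a process $X=X(t)$, the matter depends on what is meant by "linear". Berrendero, Cholaquidis and Cuevas (2020), henceforth BCC, proposed a very wide meaning: any mean square limit of linear combinations of the marginals $X(t)$. They showed that the resulting model contains the usual ones and that its slope can still be estimated consistently. We ask whether this model can also be checked.

*Some notation*

We make the following assumption throughout.

**(H)** $K$ is the covariance function of a centred Gaussian process $Z$ on $[0,1]$ with continuous trajectories, and its reproducing kernel Hilbert space $H_K$ is infinite dimensional.

Brownian motion and fractional Brownian motion are examples. A *design* is any centred process $X$ with continuous trajectories and covariance $K$. A *law* is the joint distribution of a design $X$ and a centred, square integrable response $Y$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $L_X$ for the closed span of the $X(t)$, and $L_0^2(X)$ for the space of all centred, square integrable functions of $X$.

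Loève's isometry $h\mapsto\langle X,h\rangle_K$ maps $H_K$ onto $L_X$ and sends $K(\cdot,t)$ to $X(t)$. The model of BCC is

$$Y=\langle X,\alpha\rangle_K+\varepsilon,\qquad \alpha(t)=\mathbb E[YX(t)].\tag{1}$$

If $\varepsilon$ is only required to be orthogonal to $L_X$, then every law satisfies (1). We call a law *linear* if $\mathbb E(\varepsilon|X)=0$, that is, if $\mathbb E(Y|X)\in L_X$. Let $\mathcal L(A)$ be the set of linear laws with slope $\alpha\in A$, and let $\mathcal N$ be the set of nonlinear laws.

Fix a dense sequence in $[0,1]$ and delete each point $t$ for which $K(\cdot,t)$ is a linear combination of the preceding kernels. Call the remaining points $t_1,t_2,\dots$. Gram–Schmidt orthogonalization of the $K(\cdot,t_j)$ gives an orthonormal basis $h_1,h_2,\dots$ of $H_K$. The *scores* $\xi_j(X)=\langle X,h_j\rangle_K$ are known linear combinations of $X(t_1),\dots,X(t_j)$. Under every design they are orthonormal and determine $X$ almost surely. We denote by $\alpha_p$ the projection of $\alpha$ on the span of $h_1,\dots,h_p$.

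Put $W(h)=\langle Z,h\rangle_K$ and $\psi(x)=\Phi^{-1}(2\Phi(|x|)-1)$ for $x\neq0$, where $\Phi$ is the standard normal distribution function. The function $\psi$ is even and preserves the standard normal law. Therefore, for every unit vector $v\in H_K$,

$$\psi(W(v))\sim N(0,1),\qquad \mathbb E[\psi(W(v))W(h)]=0\quad\text{for all }h\in H_K.\tag{2}$$

A *test* is a Borel function $\phi_n$, with values in $[0,1]$, of $n$ i.i.d. pairs $(X_i,Y_i)$. It may use $K$ and the complete trajectories. Its rejection probability under $P$ is $P^n\phi_n$. Total variation distance is denoted by $d_{TV}$.

*The aim of this work. Some background*

Our main result, Theorem 2, identifies the Borel sets $A$ for which $\mathcal L(A)$ can be tested consistently against $\mathcal N$. They are those on which $\|\alpha-\alpha_p\|_K$ tends to zero at some common rate, however slow. This quantity is the approximation error in Lemma 2 and Theorem 3 of BCC. Consistent estimation needs no such rate, so their theory reaches strictly further than any theory of omnibus consistent tests can. Theorem 1 helps to explain why: nonlinear functions of a curve can be stored in the curve itself without changing its covariance. Theorem 3 measures the effect on the power of tests.

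Goodness-of-fit tests for the $L^2$ model $Y=\int_0^1\beta(t) X(t)\,dt+\varepsilon$ have been developed by Patilea et al. (2012), García-Portugués et al. (2014) and Cuesta-Albertos et al. (2019). Theorem 2 shows how far that null hypothesis can be enlarged.

The closest negative results we know are those of Lundborg et al. (2022), on the significance of a functional predictor, and Müller et al. (2025), on refuting high-dimensional model classes. Both require validity uniformly over a class of laws at a fixed sample size. Here we only ask for asymptotic validity at each law. The idea of concealing one variable inside another appears in Shah and Peters (2020).

General topological criteria for pointwise testability are given by Dembo and Peres (1994) and Ermakov (2014), and the positive half of Theorem 2 is in their spirit. Their topological necessary conditions assume densities or compactness of the family of laws, which we do not have.

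*The organization of this paper*

Section 2 constructs designs for which every regression is linear. Section 3 characterizes the testable models and examines some particular cases. Section 4 gives the detection rate, and Section 5 concludes. The impossibility part of Theorem 2 is proved in the Appendix.

## 2 Designs for which every regression is linear

Call a design *saturated* if $L_X=L_0^2(X)$. Every law with a saturated design is linear, whatever the response.

**Theorem 1.** *Assume (H).*

*(a) Let $\mathbb B$ be a Banach space with continuous inclusions $H_K\subset\mathbb B\subset C[0,1]$, whose norm is not equivalent to $\|\cdot\|_K$ on $H_K$. For every design $X_0$ and every $\epsilon>0$ there is a saturated design $X$, which is a function of $X_0$, with $\mathbb E\|X-X_0\|_{\mathbb B}^2\le\epsilon^2$.*

*(b) If a saturated design $X$ is defined on the same probability space as $Z$, then $X-Z\notin H_K$ almost surely.*

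*(c) The distributions of designs form a Polish space under weak convergence, in which the saturated ones are a dense $G_\delta$ set.*

*Proof.* (a) The two norms cannot be equivalent on a closed subspace of $H_K$ of finite codimension. Otherwise $H_K$ would be closed in $\mathbb B$, and the open mapping theorem would make them equivalent on $H_K$. We can therefore choose, successively, orthonormal $u_k\in H_K$ with $\sum_k\|u_k\|_{\mathbb B}\le\epsilon/2$.

Let $L'=\{\langle X_0,h\rangle_K: h\perp u_k\text{ for all }k\}$. Its orthogonal complement in $L_0^2(X_0)$ is separable and infinite dimensional. Let $(\eta_k)$ be an orthonormal basis of that complement, and put

$$X=X_0+\sum_k\big(\eta_k-\langle X_0,u_k\rangle_K\big)u_k .$$

The series converges absolutely in $L^2(\Omega;\mathbb B)$, with norm at most $\epsilon$.

Let $V$ be the linear isometry that sends $u_k$ to $\eta_k$ and agrees with $\langle X_0,\cdot\rangle_K$ on the orthogonal complement of the $u_k$. It maps $H_K$ onto $L_0^2(X_0)$, and $X(t)=V(K(\cdot,t))$ by the reproducing property. Thus $X$ is a design, and $L_X=L_0^2(X_0)\supset L_0^2(X)$.

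(b) Suppose the contrary. Then, for some $C$, the event $B=\{\sum_j(\xi_j(X)-\xi_j(Z))^2\le C^2\}$ has positive probability. For each $h$ we have $|\langle X,h\rangle_K|\le|W(h)|+C\|h\|_K$ a.s. on $B$. Writing $w(X)=\mathbb P(B|X)$, we get $\mathbb E[U^4w(X)]<\infty$ for all $U\in L_X$.

Choose $c>0$ with $\mathbb P(w(X)>c)>0$. The distribution of $X$ has no atom in $\{w>c\}$, because $\sum_j(c_j-\xi_j(Z))^2=\infty$ a.s. for any constants $c_j$. Hence some $U\in L_0^2(X)$ has infinite fourth moment on $\{w(X)>c\}$. This $U$ is not in $L_X$, a contradiction.

(c) Design distributions are defined by prescribing $\mathbb E(X(s)\pm X(t))^2$ and $\mathbb EX(t)$ for rational $s,t$. The second moments are lower semicontinuous in the distribution, and the means are continuous once the second moments are fixed. So we have a $G_\delta$ subset of a Polish space, which is Polish. Density follows from (a) with $\mathbb B=C[0,1]$, in which $H_K$ is compactly embedded by the Arzelà–Ascoli theorem.

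Choose functions $f_1,f_2,\dots$, bounded by 1, such that $f_l$ is a continuous function of $\xi_1,\dots,\xi_l$. Choose them so that every compactly supported continuous function of finitely many scores, bounded by 1, is a uniform limit of members of the sequence. Under every design, their scalar multiples are dense among the square integrable functions of $X$. Put

$$s_p(f)=\Big(\sum_{j\le p}\big(\mathbb E[\xi_j(X)f(X)]\big)^2\Big)^{1/2},\qquad 1\le p\le\infty.$$

A design is saturated exactly when $\inf_{p<\infty}\{\operatorname{Var}f_l(X)-s_p(f_l)^2\}=0$ for all $l$. The expression in braces is nonnegative. It is also continuous in the distribution, since $\mathbb E\xi_j^2=1$ gives uniform integrability. These conditions therefore define a $G_\delta$ set. ∎

**Example (Brownian regressors).** For each $1\le r<2$ there is a saturated process $X(t)=Z(t)+\int_0^tD(s)\,ds$ with covariance $\min(s,t)$ and with $\mathbb E\|D\|_{L^r[0,1]}^2$ as small as we wish. By (b), this is impossible for $r=2$.

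A related phenomenon was found by Dellacherie and Stricker (1977), who turn predictable integrands into deterministic ones by a random change of time.

## 3 The linear models that can be tested

### 3.1 A characterization

Saturated designs have very heavy-tailed linear functionals, so one might hope that moment conditions restore testability. To show that they do not, we use a narrow class of laws. Call a law *regular* if

- $X$ is the sum of two uncorrelated centred Gaussian processes with continuous trajectories, not necessarily jointly Gaussian;
- $Y$ is sub-Gaussian, and $Y-\mathbb E(Y|X)$ is $N(0,1)$ and independent of $X$.

For such a design, $\sup_t|X(t)|$ has sub-Gaussian tails. Every $U\in L_X$ is a sum of two uncorrelated normal variables, so $\mathbb Ee^{U}\le e^{\|U\|^2}$ and $(\mathbb EU^4)^{1/4}\le2\|U\|$. In particular, regular linear laws meet the tail conditions (i) and (ii) in Theorem 3 of BCC.

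**Theorem 2.** *Assume (H), and let $A$ be a Borel subset of $H_K$. The following are equivalent.*

*(a) $A$ is contained in a countable union of compact subsets of $H_K$.*

*(b) There is a positive sequence $\delta_p\to0$ such that $\|\alpha-\alpha_p\|_K=o(\delta_p)$ for every $\alpha\in A$.*

*(c) There are tests such that, almost surely, $\phi_n=0$ eventually under each $P\in\mathcal L(A)$ and $\phi_n=1$ eventually under each $Q\in\mathcal N$.*

*If (a) fails, then for every sequence of tests there is a regular law $P\in\mathcal L(A)$ with*

$$\limsup_{n}P^n\phi_n\ \ge\ \inf_{Q\in\mathcal N,\ Q\text{ regular}}\ \liminf_nQ^n\phi_n.\tag{3}$$

Thus, when (a) fails, a test that is consistent against all regular nonlinear laws rejects some fixed linear law with probability tending to one along a subsequence.

*Proof.* Inequality (3) is proved in the Appendix. It shows that (c) implies (a).

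(a)⇒(b). Let $A\subset\bigcup_jC_j$, with $C_j$ compact and increasing. By Dini's theorem there are $p_1<p_2<\cdots$ such that $\|\alpha-\alpha_p\|_K\le j^{-2}$ for $\alpha\in C_j$ and $p\ge p_j$. Take $\delta_p=1/j$ for $p_j\le p<p_{j+1}$, and $\delta_p=1$ for $p<p_1$.

(b)⇒(c). Let $f_l$ and $s_p$ be as in the proof of Theorem 1(c), and let $b(f)=\mathbb E[Yf(X)]$. Define $\hat b$ and $\hat s_p$ by replacing expectations with sample means. With $p=\lceil\log_2n\rceil$ and $\hat B=1+(n^{-1}\sum_iY_i^2)^{1/2}$, put

$$S_n=\max_{l\le p}\big\{|\hat b(f_l)|-\hat B\,\hat s_p(f_l)\big\}.$$

We reject when $S_n>\delta_p+n^{-1/5}$.

For $2^{k-1}<n\le2^k$, the quantities $\hat b(f_l)$ and $\hat s_p(f_l)$ involve $k+k^2$ sample means of variables with variance at most $\max(1,\mathbb EY^2)$. By Kolmogorov's maximal inequality, the probability that one of these means has error above $n^{-1/4}$, for some $n$ in this range, is $O(k^22^{-k/2})$. Also $\hat B\to B:=1+\|Y\|$ a.s. The Borel–Cantelli lemma gives

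$$S_n=\max_{l\le p}\big\{|b(f_l)|-\hat Bs_p(f_l)\big\}+o(n^{-1/5})\quad\text{a.s.}$$

Under a linear law, $b(f_l)=\mathbb E[\langle X,\alpha\rangle_Kf_l(X)]$, and hence

$$|b(f_l)|\le\|\alpha\|_K\,s_p(f_l)+\|\alpha-\alpha_p\|_K.\tag{4}$$

Since $\|\alpha\|_K\le\|Y\|\le\hat B$ eventually, the test eventually accepts if $\alpha\in A$.

Under a nonlinear law, $D=\mathbb E(Y|X)-\langle X,\alpha\rangle_K$ satisfies $b(D)=\|D\|^2>0$ and $s_\infty(D)=0$. The functional $|b(f)|-Bs_\infty(f)$ is absolutely homogeneous and continuous in mean square, so it is positive at some $f_l$. As $s_p\le s_\infty$, we obtain $\liminf_nS_n>0$ a.s., and the test eventually rejects. ∎

**Remark 1.** The proof gives $\limsup S_n\le0$ under every linear law and $\liminf S_n>0$ under every nonlinear law. What is missing for $A=H_K$ is a critical value. By (3), no method of calibration, including the bootstrap, makes this or any other statistic both asymptotically valid and consistent.

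**Remark 2.** If the design is known to be Gaussian, then $\mathbb E[\xi_jf_l]=0$ for $j>l$, and the last term in (4) can be dropped for $l\le p$. Our test, with $\delta_p=0$, then works for $A=H_K$. The obstruction lies in the difference between knowing the covariance of $X$ and knowing its distribution.

### 3.2 Some particular cases

*Slopes given by measures.* Let $A$ consist of the functions $\int K(\cdot,t)\,\mu(dt)$, with $\mu$ a finite signed measure. This covers the $L^2$ model and all models with finitely many unknown impact points (Propositions 4 and 2 of BCC). The set $\{K(\cdot,t):t\in[0,1]\}$ is compact in $H_K$, and so is its closed absolutely convex hull. The integer multiples of this hull cover $A$. One test is therefore consistent for all these models together.

*Powers of the covariance operator.* Let $\mathcal K$ be the integral operator with kernel $K$, so that $H_K=\mathcal K^{1/2}(L^2[0,1])$. For $r>1/2$ the operator $\mathcal K^r:L^2[0,1]\to H_K$ is compact. Hence $A=\bigcup_{r>1/2}\mathcal K^r(L^2[0,1])$ is testable. At $r=1/2$ testability is lost, since by Baire's theorem an infinite-dimensional Hilbert space is not a countable union of compact sets. For the same reason, no ball of positive radius is testable.

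*Countably many impact points.* Let $K(s,t)=\min(s,t)$, and consider $Y=\sum_j\beta_jX(2^{-j})+\varepsilon$, with the series convergent in mean square. The variables $2^{j/2}X(2^{-j})$ have covariance matrix $(2^{-|i-j|/2})$, which is bounded and boundedly invertible on $\ell^2$. The slopes thus form a closed infinite-dimensional subspace of $H_K$. This model is not testable, although its impact points are known.

## 4 The smallest detectable departure from linearity

Let $1\ge\delta_1\ge\delta_2\ge\cdots\ge0$ and $\kappa\ge2$. Let $\mathcal M$ be the set of laws such that

$$\|\alpha-\alpha_p\|_K\le\delta_p\ \text{ for all }p,\qquad \mathbb EY^4\le\kappa^4,\qquad \mathbb EU^4\le\kappa^4\|U\|^4\ \text{ for all }U\in L_X.$$

For a Borel function $f$ with $|f|\le1$, put $\Delta_f=\mathbb E[\varepsilon f(X)]$, with $\varepsilon$ as in (1). It vanishes under every linear law. The minimax risk for detecting a departure of size $d>0$ in the direction $f$ is

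$$R_n(d,f)=\inf_{\phi_n}\Big\{\sup_{P\in\mathcal M\text{ linear}}P^n\phi_n+\sup_{Q\in\mathcal M,\ |\Delta_f|\ge d}Q^n(1-\phi_n)\Big\},$$

where an empty supremum is zero. Let $f_0(X)=1$ if $|\xi_1(X)|>\Phi^{-1}(3/4)$, and $f_0(X)=-1$ otherwise. This function depends only on $X(t_1)$.

The lower bound will rest on the following lemma. Here $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *Let $N\ge n+2$. Let $u$ be uniform on the unit sphere of $\mathbb R^N$, and let $G$ be an independent $n\times N$ standard Gaussian matrix. For $z\in\mathbb R^n$ put $M(z)=zu^\top+G(I-uu^\top)$. Then, for all $y,z\in\mathbb R^n$,*

$$d_{TV}(M(z),M(y))\le\frac{|z-y|\,|z+y|}{\sqrt{N-n}}.$$

*Proof.* The distribution of $M(z)$ is invariant under right multiplication by orthogonal matrices. Its conditional distribution given $M(z)M(z)^\top$ therefore does not depend on $z$. We have $M(z)M(z)^\top=zz^\top+\Gamma$, where $\Gamma$ is a standard Wishart matrix with $N-1$ degrees of freedom.

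The absolute values of the eigenvalues of $zz^\top-yy^\top$ add up to $|z-y|\,|z+y|$. By the triangle inequality and the rotation invariance of $\Gamma$, it suffices to show that $d_{TV}(\Gamma+xee^\top,\Gamma)\le|x|/\sqrt\nu$ for real $x$. Here $e$ is the first coordinate vector and $\nu=N-n$.

Given the other entries, $\Gamma_{11}$ is a translate of a $\chi^2_\nu$ variable. The $\chi^2_\nu$ density is unimodal, so a shift by $x$ moves it in total variation by at most $|x|$ times its maximum. This maximum is $1/2$ for $\nu=2$, and at most $(4\pi(\nu-2))^{-1/2}$ for $\nu\geq3$ by Stirling's inequality. In both cases it is at most $\nu^{-1/2}$. ∎

**Theorem 3.** *Assume (H), let $n\ge2$, and put*

$$r_n=\frac1{\sqrt n}+\min_{p\ge1}\Big(\delta_p+\frac{\sqrt p}{n}\Big).$$

*For every $d>0$ and every Borel $f$ with $|f|\le1$,*

$$R_n(d,f)\le72\kappa^4\,\frac{r_n^2}{d^2},\qquad\text{while}\qquad R_n(d,f_0)\ge1-20\,\frac d{r_n}.$$

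*Proof. Upper bound.* Let $p$ attain the minimum, and write $\xi=(\xi_1,\dots,\xi_p)^\top$, $a=\mathbb E[Y\xi]$ and $q=\mathbb E[f\xi]$. Then $|a|\le\kappa$, $|q|\le1$, and $\Delta_f$ differs from $b(f)-a^\top q$ by at most $\delta_p$.

Estimate $a$ and $q$ by sample means over two disjoint subsamples of size $m=\lfloor n/2\rfloor\ge n/3$. The covariance matrices $\Sigma_a$ of $Y\xi$ and $\Sigma_q$ of $f\xi$ are bounded by $\kappa^4I$ and $I$, respectively. Hence

$$\operatorname{Var}(\hat a^\top\hat q)=\frac{q^\top\Sigma_aq+a^\top\Sigma_qa}{m}+\frac{\operatorname{tr}(\Sigma_a\Sigma_q)}{m^2}\le\kappa^4\Big(\frac6n+\frac{9p}{n^2}\Big).$$

Since $\operatorname{Var}\hat b(f)\le\kappa^2/n$, the estimator $\hat\Delta=\hat b(f)-\hat a^\top\hat q$ has root mean square error at most $3\kappa^2r_n$. Reject when $|\hat\Delta|>d/2$, and apply Chebyshev's inequality to each error probability.

*Lower bound.* We may assume that $\tau:=20d/r_n\le1$. It suffices to find mixtures of null and of alternative sample distributions at distance at most $\tau$. Put $\eta=\psi(W(h_1))$, so that $\mathbb E[\eta f_0(Z)]=\mathbb E|\eta|=\sqrt{2/\pi}$. Let $g$ and $e$ be standard normal, independent of each other and of $Z$. Let $p^*$ be the least $p$ with $\delta_p\le\sqrt p/n$. Then $r_n\le n^{-1/2}+2\sqrt{p^*}/n$.

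If $p^*\le2n$, then $r_n\le4/\sqrt n$. Take $X=Z$, and compare $Y=e$ with $Y=\tau\eta/\sqrt n+e$. Both laws have slope zero and belong to $\mathcal M$. The second has $\Delta_{f_0}=\tau\sqrt{2/(\pi n)}\ge d$. By Pinsker's inequality, the two samples are at distance at most $\tau/2$.

Otherwise let $N=p^*-1\ge2n$. Then $\delta_N>\sqrt N/n$ and $r_n\le3\sqrt N/n$. Put $\gamma=\tau\sqrt N/(2n)$ and

$$\tilde g=\frac{g-\gamma e}{\sqrt{1+\gamma^2}},\qquad\zeta=\frac{\eta+g}{\sqrt2},\qquad\tilde\zeta=\frac{\eta+\tilde g}{\sqrt2},\qquad Y=\gamma\eta+\gamma g+e.$$

For a unit vector $u$ in the span of $h_2,\dots,h_{N+1}$, define

$$X_u=Z-W(u)u+\zeta u,\qquad\tilde X_u=Z-W(u)u+\tilde\zeta u.$$

By (2), both are designs, and each is a sum of two uncorrelated Gaussian processes.

The pair $(X_u,Y)$ is linear with slope $\sqrt2\gamma u$. The variable $\gamma g+e$ is independent of $(Z,\tilde g)$, so $\mathbb E(Y|\tilde X_u)=\gamma\eta$. The pair $(\tilde X_u,Y)$ thus has slope $\gamma u/\sqrt2$ and

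$$\Delta_{f_0}=\tfrac\gamma2\,\mathbb E[(\eta-\tilde g)f_0(Z)]=\frac{\gamma}{\sqrt{2\pi}}\ge d.$$

Both laws belong to $\mathcal M$, because $\sqrt2\gamma\le\delta_N\le1$ and $Y$ is normal with variance at most 2.

Now draw $u$ uniformly, once for the whole sample. The two samples share the responses and all scores except those with indices $2,\dots,N+1$. These form the matrices $M((\zeta_i)_{i\le n})$ and $M((\tilde\zeta_i)_{i\le n})$ of Lemma 1, where $G$ holds the corresponding scores of the $Z_i$. We have $\mathbb E(\zeta-\tilde\zeta)^2=1-(1+\gamma^2)^{-1/2}\le\gamma^2/2$ and $\mathbb E(\zeta+\tilde\zeta)^2\le4$. Condition on the $g_i$, the $e_i$ and the shared scores, and apply Lemma 1 and the Cauchy–Schwarz inequality. The distance between the mixtures is at most $\sqrt2\,n\gamma/\sqrt{N-n}\le\tau$. ∎

For $\delta_p=p^{-s}$, the detection rate is $n^{-1/2}$ if $s\ge1/2$, and $n^{-2s/(2s+1)}$ if $0<s<1/2$. For Brownian covariance and the dyadic points in their natural order, slopes given by measures of total variation at most 1 satisfy $\|\alpha-\alpha_p\|_K\le p^{-1/2}$. They therefore allow the parametric rate. If the design were known to be Gaussian, we would have $\Delta_{f_0}=\mathbb E[Yf_0(X)]$ and the rate $n^{-1/2}$ for every $s$.

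**Remark 3.** The estimator $\hat\Delta$ is a standard one for bilinear functionals. The exponent $2s/(2s+1)$ is what the rates of Robins et al. (2009) formally give when one of two nuisance functions has no smoothness. Theorem 3 proves the lower bound in the present model for every nonincreasing $(\delta_p)$, with sub-Gaussian designs whose covariance is exactly $K$.

## 5 Conclusions

(a) Under (H), the definition of BCC cannot be made wider for a generic design, since it already contains every centred square integrable regression function.

(b) A Borel set of slopes gives a testable model exactly when the grid approximations converge on it at a common rate. The $L^2$ model and the finite-dimensional models meet this condition. The general model does not, even among regular laws.

(c) Our tests use $K$, as do the RKHS-consistent estimators of BCC. The negative results hold a fortiori when $K$ is unknown. We have not characterized the testable models in that case.

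## A Appendix: Proof of inequality (3)

We approximate a linear law by a nonlinear one, and then the nonlinear law by a mixture of linear ones. Repeating these two steps at increasing sample sizes produces the law $P$. The starting point is the following theorem of Kechris and Saint Raymond (Kechris, 1995, Corollary 21.23).

**Lemma 2.** *A Borel subset of a Polish space is either contained in a countable union of compact sets, or contains a closed subset of the space homeomorphic to $\mathbb N^{\mathbb N}$.*

Assume that (a) in Theorem 2 fails, and let $F\subset A$ be such a closed set. Compact subsets of $\mathbb N^{\mathbb N}$ have empty interior. Hence the intersection of $F$ with an open ball centred at a point of $F$ is never relatively compact in $H_K$.

*A family of regular laws.* A *list* $\lambda$ is a finite or infinite sequence of triples $(v_k,u_k,\rho_k)$, where $v_1,u_1,v_2,u_2,\dots$ are orthonormal in $H_K$ and $0\le\rho_k<1$. Put

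$$\zeta_k=\rho_k\psi(W(v_k))+\sqrt{1-\rho_k^2}\;W(u_k),\qquad X_\lambda=\Big(Z-\sum_kW(u_k)u_k\Big)+\sum_k\zeta_ku_k.$$

The partial sums of $\sum_kW(u_k)u_k$ are the conditional expectations $\mathbb E(Z|W(u_1),\dots,W(u_k))$. They converge uniformly a.s., by the martingale convergence theorem in $C[0,1]$. The $\zeta_k$ are i.i.d. standard normal, so the second series converges in the same way.

By (2), the two summands of $X_\lambda$ are uncorrelated Gaussian processes, and their covariances add up to $K$. Thus $X_\lambda$ is a design, and its Loève isometry is

$$V_\lambda(h)=W(h)+\sum_k\langle h,u_k\rangle_K\,(\zeta_k-W(u_k)).\tag{5}$$

Let $e\sim N(0,1)$ be independent of $Z$, and let $P_{\lambda,\alpha}$ be the law of $(X_\lambda,V_\lambda(\alpha)+e)$. It is regular and linear, with slope $\alpha$.

We will use the bound $d_{TV}(P^n,Q^n)\le n\,d_{TV}(P,Q)$. We will also use the fact that, if $e$ is independent of $(X,U,\tilde U)$, then

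$$d_{TV}\big((X,U+e),(X,\tilde U+e)\big)\le\|U-\tilde U\|/\sqrt{2\pi}.\tag{6}$$

This follows by conditioning on $(X,U,\tilde U)$.

**Lemma 3.** *Let $\lambda$ be a finite list, $\alpha\in F$ and $r>0$. There is a regular $Q\in\mathcal N$ with the following properties.*

*(i) $d_{TV}(Q,P_{\lambda,\alpha})\le r$.*

*(ii) For every $n$ and $\tau>0$ there are finitely many pairs $(\lambda_m,a_m)$, $m\le M$, such that $\lambda_m$ extends $\lambda$ by one triple, $a_m\in F$, $\|a_m-\alpha\|_K\le r$, and*

$$d_{TV}\Big(\frac1M\sum_{m\le M}P^n_{\lambda_m,a_m},\ Q^n\Big)\le\tau.$$

*Proof. Choice of $Q$.* Choose $a_m\in F$, within distance $r$ of $\alpha$, with no convergent subsequence. After passing to a subsequence, $a_m$ converges weakly to some $a$, and $\|a_m-a\|_K\to c$. Here $\|a-\alpha\|_K\le r$ and $0<c\le2r$.

Let $v$ be a unit vector orthogonal to the vectors of $\lambda$. Put $\eta=\psi(W(v))=\psi(V_\lambda(v))$, and let $Q$ be the law of

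$$\big(X_\lambda,\ V_\lambda(a)+c\eta+e\big).$$

The variable $\eta$ is a function of $X_\lambda$. It is uncorrelated with all $W(h)$ and independent of the $\zeta_k$, so it is orthogonal to $L_{X_\lambda}$. Thus $Q$ is regular and nonlinear. By (6), $d_{TV}(Q,P_{\lambda,\alpha})\le\sqrt5\,r/\sqrt{2\pi}\le r$, which is (i).

*Choice of the lists.* Let $H_0$ be the span of $a$, $v$ and the vectors of $\lambda$. Along a further subsequence there are orthonormal $w_m\perp H_0$ with

$$\|a_m-a-cw_m\|_K\to0.\tag{7}$$

Indeed, once $w_1,\dots,w_{m-1}$ are chosen, the projection of $a_j-a$ on the finite-dimensional space spanned by them and $H_0$ tends to zero as $j\to\infty$. Take $j$ large, subtract this projection and normalize.

Fix $n$ and $\tau$. Let $g\sim N(0,1)$ be independent of $(Z,e)$, and put $\zeta=\rho\eta+\sqrt{1-\rho^2}\,g$. Let $Q_\rho$ be the law of $(X_\lambda,V_\lambda(a)+c\zeta+e)$. By (6), we can fix $\rho<1$ so close to 1 that $d_{TV}(Q_\rho^n,Q^n)\le\tau/2$.

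Let $\lambda_m$ be $\lambda$ followed by $(v,w_m,\rho)$, and let $P_m=P_{\lambda_m,a+cw_m}$. By (6) and (7), $d_{TV}(P_m^n,P^n_{\lambda_m,a_m})\to0$ as $m\to\infty$. It remains to prove that

$$d_{TV}\Big(\frac1M\sum_{m\le M}P_m^n,\ Q_\rho^n\Big)\to0\quad\text{as }M\to\infty.\tag{8}$$

*Proof of (8).* Put $R=X_\lambda-\sum_{m\le M}W(w_m)w_m$ and $J=(R,\eta,V_\lambda(a))$. The triple $J$ depends only on the restriction of $W$ to $\{w_1,\dots,w_M\}^\perp$. It is therefore independent of $(W(w_m))_{m\le M}$. Write $D=c\zeta+e$.

Under all the laws in (8), an observation can be represented as the same function

$$\Big(R+\sum_{m\le M}G_mw_m,\ V_\lambda(a)+D\Big)$$

of an extended observation $(J,D,G_1,\dots,G_M)$. Under $Q_\rho$, the $G_m$ are i.i.d. standard normal and independent of $(J,g,e)$. Under $P_m$, the only change is that $G_m$ is replaced by $\zeta$. To see this, let $W(w_m)$ play the role of $g$ in the definition of $P_m$, and recall that $a\perp w_m$. It suffices to prove (8) for the extended observations.

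Given $(J,D)$, the variable $\zeta$ is normal. Its mean depends only on $(\eta,D)$, and its variance is a positive constant because $\rho<1$. Let $\ell(\cdot\,;\eta,D)$ be its density with respect to $N(0,1)$. For the extended samples, the likelihood ratio of $P_m$ to $Q_\rho$ is

$$\Lambda_m=\prod_{i\le n}\ell(G_{m,i};\eta_i,D_i).$$

Under $Q_\rho$, and conditionally on $(\eta_i,D_i)_{i\le n}$, the $\Lambda_m$ are i.i.d. with mean one. Neither their conditional distribution nor that of the conditioning variables depends on $M$. By the law of large numbers in $L^1$, the conditional expectation of $|M^{-1}\sum_{m\le M}\Lambda_m-1|$ tends to zero. It is bounded by 2, so the unconditional expectation also tends to zero. This proves (8) and the lemma. ∎

*The iteration.* Fix tests $\phi_n$, and let $\omega$ be the right-hand side of (3). We construct integers $1=n_0<n_1<\cdots$ and a Markov chain $\theta_k=(\lambda^{(k)},\alpha^{(k)})$, where each $\theta_k$ takes finitely many values. Start with the empty list and any $\alpha^{(0)}\in F$. Step $k\ge1$ is as follows.

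1. Apply Lemma 3, with $r=2^{-k}/n_{k-1}$, to each possible value $\theta$ of $\theta_{k-1}$. This gives finitely many regular nonlinear laws $Q_\theta$.
2. Choose $n_k>n_{k-1}$ such that $Q_\theta^{n_k}\phi_{n_k}\ge\omega-2^{-k}$ for all of them.
3. Given $\theta_{k-1}=\theta$, draw $\theta_k$ uniformly from the pairs provided by Lemma 3(ii) with $n=n_k$ and $\tau=2^{-k}$.

Let $\bar P_{k,n}$ be the average of $P_{\theta_k}^n$ over the chain. By construction,

$$\bar P_{k,n_k}\phi_{n_k}\ge\omega-2^{1-k}.\tag{9}$$

The bound in Lemma 3(ii) passes to smaller sample sizes by marginalization. Together with Lemma 3(i), it gives

$$d_{TV}(\bar P_{k,n},\bar P_{k-1,n})\le2^{1-k}\qquad\text{for }n\le n_{k-1}.\tag{10}$$

*Passage to the limit.* Fix a realization of the chain. The lists increase to an infinite list $\lambda$. Since $\|\alpha^{(k)}-\alpha^{(k-1)}\|_K\le2^{-k}$ and $F$ is closed, the slopes converge to some $\alpha\in F\subset A$. The law $P_\infty=P_{\lambda,\alpha}$ is regular and belongs to $\mathcal L(A)$.

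We have $X_{\lambda^{(k)}}\to X_\lambda$ uniformly a.s. Moreover, by (5),

$$\|V_{\lambda^{(k)}}(\alpha^{(k)})-V_\lambda(\alpha)\|\le\|\alpha^{(k)}-\alpha\|_K+2\Big(\sum_{j>k}\langle\alpha,u_j\rangle_K^2\Big)^{1/2}\to0.$$

Hence $P_{\theta_k}\to P_\infty$ weakly for every realization. In particular, $P_\infty$ depends measurably on the chain. By bounded convergence, $\bar P_{k,n}$ converges weakly, for each $n$, to the average $\bar P_{\infty,n}$ of $P_\infty^n$.

Total variation distance is lower semicontinuous under weak convergence. Therefore (10) yields

$$d_{TV}(\bar P_{\infty,n_k},\bar P_{k,n_k})\le\sum_{j>k}2^{1-j}=2^{1-k}.$$

Combining this with (9), we obtain $\mathbb E[P_\infty^{n_k}\phi_{n_k}]\ge\omega-2^{2-k}$, where the expectation is over the chain. The reverse Fatou lemma gives $\mathbb E[\limsup_kP_\infty^{n_k}\phi_{n_k}]\ge\omega$. Some realization $P$ of $P_\infty$ therefore satisfies (3). ∎
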